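# Bregman comparison at every time for Gibbs-averaged Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a reversible transition matrix and let $G$ be the Gibbs kernel of a partition. Choi and Wang proved that $(GPG)^t$ is at least as close to stationarity as $P^t$ in the quadratic Bregman divergence. We extend this comparison to every power generator $\phi(u)=u^p$, $p>1$: the divergence of $(GPG)^T$ is at most that of $P^t$ whenever $T\ge c_pt$, where $c_p$ is explicit and $c_2=1$. This follows from an inequality for products of arbitrary stationary kernels, which needs no reversibility. A factor larger than one is necessary for every $p\ne2$, and for $p>2$ our factor is within $1-\log 2$ of the best possible. We then classify the generators, subject to a mild condition at $u=1$, for which such a comparison holds up to constants. They are exactly those for which $u\phi'(u)/\phi(u)$ stays away from $1$ and $\infty$ as $u\to\infty$. Relative entropy is excluded: a chain that mixes in relative entropy in three steps can become arbitrarily slow after averaging. Finally, the largest factor by which averaging can increase the uniform mixing time is $(1+o(1))\log\log(1/\min\pi)$.

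## 1 Introduction

Let $\pi$ be a positive probability distribution on a finite set $\mathcal X$, and let $P$ be a transition matrix that preserves $\pi$. A partition of $\mathcal X$ defines a Gibbs kernel $G$, which redraws the state from $\pi$ within its current block. We compare the averaged kernel $GPG$ with $P$ through the Bregman divergence $\mathcal D^\pi_\phi(\,\cdot\,\|\Pi)$ from the kernel $\Pi(x,y):=\pi(y)$. Section 2 contains the definitions.

Choi and Wang [3] show that one step of $GPG$ is at least as close to $\Pi$ as one step of $P$, for every admissible generator $\phi$. For reversible ergodic $P$ and the quadratic generator, their Theorem 4.1 gives the comparison at all times:
$$\|(GPG)^t-\Pi\|_{F,\pi}^2\le\|P^t-\Pi\|_{F,\pi}^2,\qquad t\ge1.\tag{1.1}$$
Two questions remain. Which other generators admit a comparison at every time? If the averaged chain needs extra steps, how many does it need?

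The kernel $GPG$ is equivalent to the chain obtained by lumping each block to a point. Lim and Choi [10] use this reduction to bound its relative entropy through a log-Sobolev constant of the lumped chain. Aldous and Fill [1, Open Problem 4.45] asked whether lumping can increase the total variation mixing time by more than a constant factor, and Hermon and Peres [7] showed that it can. Hermon and Kozma [6] showed that the average total variation mixing time is sensitive to bounded changes of edge weights, although the average $L^2$ mixing time is not. For uniform mixing, log-Sobolev bounds [4] limit such sensitivity to the order $\log\log(1/\min\pi)$, and Hermon [5] showed that changes of edge weights attain this order. In graph limit theory, the step Sidorenko property of $K_{2,p}$ (see [9]) gives the analogue of (1.1) for $\phi(u)=u^p$ when $t=2$ and $p$ is an integer.

To state our results, let $\delta:=|1-2/p|$ for $1<p<\infty$, and put
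$$c_p:=\begin{cases}\dfrac{p}{2(p-1)},&p\le2,\\[2ex] 1+\dfrac1\delta\log\dfrac1{1-\delta^2},&p>2,\end{cases}\qquad\quad \ell_p:=\frac1\delta\log\frac1{1-\delta}\quad(p\ne2).\tag{1.2}$$
The paper makes four contributions.

- **Comparison for every power generator.** For reversible $P$, every partition, and all positive integers $T\ge c_pt$,
$$\mathcal D^\pi_{u^p}\bigl((GPG)^T\|\Pi\bigr)\le\mathcal D^\pi_{u^p}(P^t\|\Pi).$$
The case $p=2$ is (1.1). Theorem 3.1 also allows nonreversible and time-dependent baselines, and arbitrary stationary kernels in place of $G$.

- **Near-optimality of the time factor.** No constant below $\ell_p>1$ can replace $c_p$ (Theorem 4.2). For $p>2$ we have $0<c_p-\ell_p<1-\log2$, so the optimal factor is $\log p+O(1)$ as $p\to\infty$.

- **A sharp constant for uniform mixing.** The worst ratio of the uniform mixing times of $GPG$ and $P$ is $(1+o(1))\log\log(1/\min\pi)$ (Theorem 4.3).

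- **Classification of generators.** Under a mild condition at $u=1$, an inequality $\mathcal D^\pi_\phi((GPG)^T\|\Pi)\le C\,\mathcal D^\pi_\phi(P^t\|\Pi)$ for $T\ge Ct$ holds if and only if $u\phi'(u)/\phi(u)$ stays away from $1$ and $\infty$ as $u\to\infty$ (Theorem 5.2). It therefore fails for relative entropy and for the Hellinger generator.

The exact optimal factor for $p\neq2$ is left open. In particular, as $p\downarrow1$ our lower and upper bounds have orders $\log\frac1{p-1}$ and $\frac1{p-1}$.

Section 2 collects notation and matrix inequalities. Section 3 treats power generators. Section 4 constructs the examples behind all our lower bounds, and Section 5 proves the classification.

## 2 Preliminaries

Write $N:=|\mathcal X|$, and let $\mathcal S(\pi)$ be the set of transition matrices $K$ with $\pi K=\pi$. The adjoint of a matrix on $\ell^2(\pi)$ is $A^*(x,y):=\pi(y)A(y,x)/\pi(x)$. The set $\mathcal S(\pi)$ is closed under products and adjoints, and $P$ is reversible when $P=P^*$. If $\mathcal O(x)$ is the block of $x$ in a partition, the Gibbs kernel is
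$$G(x,y):=\mathbf 1_{\{y\in\mathcal O(x)\}}\frac{\pi(y)}{\pi(\mathcal O(x))}.$$
It satisfies $G=G^*=G^2$.

Inequalities between matrices are entrywise. Inside a matrix product, a function on $\mathcal X$ stands for the corresponding diagonal matrix. We write $\pi(f):=\sum_x\pi(x)f(x)$ and
$$\widehat A(x,y):=\frac{A(x,y)}{\pi(y)},\qquad \iint f:=\sum_{x,y}\pi(x)\pi(y)f(x,y),\qquad |A|_p:=\Bigl(\iint|\widehat A|^p\Bigr)^{1/p}.$$
We call $\widehat A$ the density of $A$, and set $|A|_\infty:=\max|\widehat A|$. The conjugate exponent of $p$ is $p'$.

### 2.1 Bregman divergences

As in [3], an admissible generator is a continuous convex function $\phi:[0,\infty)\to\mathbb R$ that is $C^1$ on $(0,\infty)$. Affine terms do not affect the divergence, so we always normalize by $\phi(1)=\phi'(1)=0$. Then $\phi\ge0$, and for $K\in\mathcal S(\pi)$,
$$\mathcal D_\phi(K):=\mathcal D^\pi_\phi(K\|\Pi)=\iint\phi(\widehat K).$$
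The normalized power generator is $\phi_p(u):=u^p-1-p(u-1)$. Its divergence is $\mathcal D_p(K)=|K|_p^p-1$, and $\mathcal D_2(K)=\|K-\Pi\|_{F,\pi}^2$.

For $L,L'\in\mathcal S(\pi)$, the density of $LAL'$ at $(x,y)$ is the mean of $\widehat A$ under $L(x,\cdot)\otimes L'^*(y,\cdot)$. Hence, for every convex $\psi$, Jensen's inequality gives
$$\iint\psi\bigl(\widehat{LAL'}\bigr)\le\iint\psi(\widehat A),\qquad |LAL'|_p\le|A|_p\quad(1\le p\le\infty).\tag{2.1}$$

### 2.2 Schatten norms

Let $\|A\|_r$ be the $\ell^r$ norm of the singular values of $A$ on $\ell^2(\pi)$. Thus $\|A\|_\infty$ is the operator norm, $\|A\|_2=|A|_2$, and $\operatorname{Tr}(A^*B)=\iint\widehat A\widehat B$. We use Hölder's inequality for these norms, and Schur's test: if $A\ge0$ and the row sums of $A$ and $A^*$ are at most $\alpha$ and $\beta$, then $\|A\|_\infty\le\sqrt{\alpha\beta}$.

Let $r,s\ge1$. The Araki–Lieb–Thirring inequality [2] states that, for positive semidefinite $X$ and $Y$,
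$$\|XY\|_{rs}^s\le\|X^sY^s\|_r.\tag{2.2}$$
For positive functions $f_0,f_1,g_0,g_1$ and $0\le\theta\le1$,
$$\bigl\|f_0^{1-\theta}f_1^\theta A\,g_0^{1-\theta}g_1^\theta\bigr\|_{r/\theta}\le\|f_0Ag_0\|_\infty^{1-\theta}\,\|f_1Ag_1\|_r^\theta.\tag{2.3}$$
This is the three-lines theorem for Schatten norms [13, Chapter 2] applied to $z\mapsto f_0^{1-z}f_1^zAg_0^{1-z}g_1^z$, since imaginary powers of positive functions are unitary.

### 2.3 Matrices invariant under a group

Suppose a finite group acts on $\mathcal X$ and preserves $\pi$. Let $\nu$ be its number of orbits on $\mathcal X\times\mathcal X$. A matrix $C$ is invariant if $C(gx,gy)=C(x,y)$ for all $g,x,y$.

Let $A,B\subseteq\mathcal X$ be orbits, of masses $a$ and $b$. A *piece* from $A$ to $B$ is a nonzero, nonnegative, invariant matrix $C$ supported on $A\times B$. We put $\rho(C):=|C|_1/\sqrt{ab}$. Inequalities (2.4) and (2.5) below are elementary forms of Russo's Hausdorff–Young theorem for integral operators [11].

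**Proposition 2.1.** *Let $C$ be a piece from $A$ to $B$. Then $\|C\|_\infty\le\rho(C)=\rho(C^*)$, and $\rho(CC')=\rho(C)\rho(C')$ for every piece $C'$ starting from $B$. Moreover,*
$$\|C\|_{p'}\le\nu\,(ab)^{1/2-1/p}\,|C|_p,\qquad 1<p\le2,\tag{2.4}$$
$$|C|_p\le\nu\,(ab)^{1/p-1/2}\,\|C\|_{p'},\qquad 2\le p<\infty.\tag{2.5}$$

*Proof.* By invariance, the row sums of $C$ on $A$ all equal $|C|_1/a$, and those of $C^*$ on $B$ all equal $|C|_1/b$. Schur's test gives the norm bound. The same observation for $C'$ gives $|CC'|_1=|C|_1|C'|_1/b$, which is the product formula.

For (2.4), suppose first that $\widehat C$ is $\kappa$ times the indicator of one orbit on $\mathcal X\times\mathcal X$, of $\pi\otimes\pi$-mass $e$. Then
$$\|C\|_{p'}\le\|C\|_2^{2/p'}\|C\|_\infty^{1-2/p'}\le(\kappa\sqrt e)^{2/p'}\Bigl(\frac{\kappa e}{\sqrt{ab}}\Bigr)^{1-2/p'}=(ab)^{1/2-1/p}|C|_p.$$
A general piece is a sum of at most $\nu$ such matrices, each bounded above by $C$. This proves (2.4).

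For (2.5), let $H$ be the piece with density $\widehat C^{\,p-1}$. Applying (2.4) to $H$ with exponent $p'$ gives
$$|C|_p^p=\operatorname{Tr}(C^*H)\le\|C\|_{p'}\|H\|_p\le\nu(ab)^{1/p-1/2}\|C\|_{p'}|C|_p^{p-1}.\qquad\square$$

## 3 Power divergences at every time

For a matrix $K$, let $K^{[t]}:=KK^*KK^*\cdots$ be the alternating product with $t$ factors. Its singular values are the $t$-th powers of those of $K$, and $K^{[t]}=K^t$ when $K$ is reversible. We prove the next theorem first with a loss depending on the number of orbits of a symmetry group. The classical tensor power trick then removes the loss.

**Theorem 3.1** (Product inequality). *Let $1<p<\infty$, and let $t,T$ be positive integers with $T\ge c_pt$. For all $P_1,\dots,P_T,L_0,\dots,L_T\in\mathcal S(\pi)$,*
$$\mathcal D_p(L_0P_1L_1\cdots P_TL_T)\le\max_{1\le i\le T}\max\Bigl\{\mathcal D_p\bigl(P_i^{[t]}\bigr),\ \mathcal D_p\bigl((P_i^*)^{[t]}\bigr)\Bigr\}.$$

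*Proof.* Write the product as $W=K_1\cdots K_m$, where $m:=2T+1$ and $K_{2i}=P_i$. Let $M$ be the largest of the numbers $|P_i^{[t]}|_p$ and $|(P_i^*)^{[t]}|_p$. We must show that $|W|_p\le M$.

Suppose that $\pi$ and all $K_i$ are invariant under a group as in Section 2.3. We claim that
$$|W|_p\le\nu^{m+2}M.\tag{3.1}$$
This suffices. Indeed, apply (3.1) to $\pi^{\otimes n}$ and the kernels $K_i^{\otimes n}$, with the symmetric group permuting coordinates. Then $\nu\le(n+1)^{N^2}$, and $|\cdot|_p$ is multiplicative under tensor products. Thus $|W|_p^n\le(n+1)^{N^2(m+2)}M^n$. Now take $n$-th roots and let $n\to\infty$.

To prove (3.1), expand $W$ as a sum of at most $\nu^{m+1}$ products of pieces
$$F=C_1\cdots C_m,\qquad C_i:=\mathbf 1_{A_{i-1}}K_i\mathbf 1_{A_i},$$
where $A_0,\dots,A_m$ are orbits, of masses $a_0,\dots,a_m$. It is enough to show that $|F|_p\le\nu M$. Since $|C_i|_1\le\min\{a_{i-1},a_i\}$,
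$$\|C_i\|_\infty\le\rho_i:=\rho(C_i)\le e^{-|\Delta_i|/2},\qquad \Delta_i:=\log(a_i/a_{i-1}).\tag{3.2}$$

For even $i$, put $U_i:=C_i^{[t]}$ and $V_i:=(C_i^*)^{[t]}$. As $0\le C_i\le K_i$, we have $|U_i|_p,|V_i|_p\le M$. If $t$ is odd, these two pieces join $A_{i-1}$ and $A_i$ in opposite directions. If $t$ is even, one goes from $A_{i-1}$ to itself and the other from $A_i$ to itself. In both cases the product of their four endpoint masses is $(a_{i-1}a_i)^2$.

*The case $p\le2$.* Let $q:=|F|_1$. This is the probability that the chain with kernels $K_1,\dots,K_m$, started from $\pi$, lies in $A_i$ at each time $i$. Hence $q\le\min_ia_i$. For even $i$, (2.4) gives
$$\|C_i\|_{p't}^t=\bigl(\|U_i\|_{p'}\|V_i\|_{p'}\bigr)^{1/2}\le\nu M(a_{i-1}a_i)^{1/2-1/p}\le\nu Mq^{1-2/p}.$$
All singular values of the $C_i$ are at most one, and $2T\ge p't$. Hölder's inequality for Schatten norms therefore gives
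$$|F|_2^2\le\prod_{i\text{ even}}\|C_i\|_{2T}^2\le\max_{i\text{ even}}\|C_i\|_{p't}^{p't}\le(\nu M)^{p'}q^{(p-2)/(p-1)}.$$
By the scalar Hölder inequality, $|F|_p^p\le q^{2-p}|F|_2^{2(p-1)}\le(\nu M)^p$.

*The case $p>2$.* Here $\delta=1-2/p$ and $2/p'=1+\delta$. Hölder's inequality gives $|U|_2^2\le|U|_1^{\delta p'}|U|_p^{p'}$ for every matrix $U$. For even $i$ we have $|U_i|_2^2=|V_i|_2^2=\|C_i\|_{2t}^{2t}$, and Proposition 2.1 gives $|U_i|_1|V_i|_1=a_{i-1}a_i\rho_i^{2t}$. Thus
$$\|C_i\|_{2t}^{2t/p'}\le M(a_{i-1}a_i)^{\delta/2}\rho_i^{\delta t},\qquad i\text{ even}.\tag{3.3}$$

We next choose unequal Hölder exponents. On $[-1,1]$, let
$$g(y):=\min\{p'/2,\ 1-\delta|y|\}.$$
The two expressions agree at $|y|=1/(1+\delta)$, and integration gives $\int_{-1}^1dy/g(y)=2c_p$. Divide $[-1,1]$ into $T$ consecutive intervals, on each of which $1/g$ has integral $2c_p/T$. Denote their lengths, from left to right, by $2w_2,2w_4,\dots,2w_{2T}$, and set $w_i:=0$ for odd $i$. Then $\sum_iw_i=1$. Put
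$$y_j:=\sum_{i<j}w_i-\sum_{i>j}w_i\in[-1,1].$$
For even $j$, this is the midpoint of the interval of length $2w_j$. Since $g$ is positive and concave, $1/g$ is convex. Jensen's inequality gives $2w_j/g(y_j)\le2c_p/T\le2/t$. Hence, for all $j$,
$$tw_j\le p'/2,\qquad \delta|y_j|\le1-tw_j.\tag{3.4}$$

With $\theta_i:=2tw_i/p'\in[0,1]$, inequalities (3.2) and (3.3) yield
$$\|C_i\|_{p'/w_i}\le\|C_i\|_{2t}^{\theta_i}\rho_i^{1-\theta_i}\le M^{w_i}(a_{i-1}a_i)^{\delta w_i/2}\rho_i^{1-tw_i}.$$
For odd $i$ this reads $\|C_i\|_\infty\le\rho_i$. By (2.5) and Hölder's inequality, $|F|_p\le\nu(a_0a_m)^{-\delta/2}\prod_i\|C_i\|_{p'/w_i}$. Consequently,
$$2\log\frac{|F|_p}{\nu M}\le\delta\sum_iw_i\log\frac{a_{i-1}a_i}{a_0a_m}-\sum_j(1-tw_j)|\Delta_j|.$$
The logarithm in the first sum equals $\sum_{j<i}\Delta_j-\sum_{j>i}\Delta_j$, so that sum equals $-\sum_jy_j\Delta_j$. The right-hand side is therefore nonpositive by (3.4). This proves (3.1). $\square$

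For ergodic $K$, let $t_p(K,\varepsilon):=\min\{s\ge1:\mathcal D_p(K^s)\le\varepsilon\}$.

**Corollary 3.2** (Gibbs averaging). *Let $P\in\mathcal S(\pi)$ be reversible, let $G$ be any Gibbs kernel, and let $1<p<\infty$. For all positive integers $T\ge c_pt$,*
$$\mathcal D_p\bigl((GPG)^T\bigr)\le\mathcal D_p(P^t).$$
*If $P$ is ergodic, then $t_p(GPG,\varepsilon)\le\lceil c_p\,t_p(P,\varepsilon)\rceil$ for every $\varepsilon>0$.*

*Proof.* Take $P_i=P$ and $L_i=G$ in Theorem 3.1, and use $G^2=G$. $\square$

For the generators $u^{3/2}$ and $u^3$ in the experiment of [3], the factors are $3/2$ and $1+3\log(9/8)<1.36$.

**Remark 3.3.** For nonreversible $P$, the alternating products cannot be replaced by $P^t$. On $\{0,1\}^2$, let $P$ send $(a,b)$ to $(b,c)$ with $c$ uniform, so that $P^2=\Pi$. For the partition into $\{(0,0)\}$ and its complement, $GPG$ has the eigenvalue $1/3$. No power of $GPG$ equals $\Pi$.

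## 4 Lower bounds

We construct a baseline with many short-lived traps, which averaging joins into a single path. The trap masses lie on a doubly exponential scale, as in the examples of Kozma [8] and Hermon [5].

### 4.1 The construction

Fix $j\ge1$ and numbers $m_0>m_1>\dots>m_j>0$. On $V:=\{x_1,y_1,\dots,x_j,y_j\}$, define a measure $\mu$ and a matrix $R$ by
$$\mu(x_i):=m_i,\quad\mu(y_i):=m_{i-1},\qquad R(x_i,y_i):=\frac12,\quad R(y_i,x_i):=\frac{m_i}{2m_{i-1}}.$$
All other entries of $R$ vanish. Let $\mathcal X:=V\cup\{\star\}$. For $\eta>0$ with $\eta\mu(V)<1/2$, let $\pi:=\eta\mu$ on $V$, with the remaining mass at $\star$. Let $P$ agree with $R$ on $V\times V$, and for $z\in V$ set
$$P(z,\star):=1-R\mathbf 1(z),\qquad P(\star,z):=\frac{\pi(z)P(z,\star)}{\pi(\star)}.$$
The remaining probability $P(\star,\star)$ is positive. Thus $P$ is reversible and ergodic.

Take the partition with blocks
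$$\{\star\},\quad\{y_1\},\quad\{x_1,y_2\},\quad\dots,\quad\{x_{j-1},y_j\},\quad\{x_j\}.$$
Let $Q:=GPG$, and let $\widetilde R$ be its restriction to $V\times V$, which does not depend on $\eta$. The chain $Q$ moves from the block of $x_i$ to that of $y_i$ with probability at least $1/4$. It moves back with probability at least $m_i/(4m_{i-1})$. Crossing the whole path and returning gives
$$\widetilde R^{2j}(z,z)\ge16^{-j}\,m_j/m_0,\qquad z\in\{y_1,x_j\}.\tag{4.1}$$

For a matrix $H$ on $V$, let $[H]_p$ be the $L^p(\mu\otimes\mu)$ norm of $H(z,z')/\mu(z')$. Let $(K,H)$ be either $(P,R)$ or $(Q,\widetilde R)$. By reversibility, every power of $K$ has density at most $1/\pi(\star)$ at pairs containing $\star$. Decomposing at the first visit to $\star$, we obtain
$$0\le\widehat{K^s}(z,z')-\frac{H^s(z,z')}{\eta\,\mu(z')}\le\frac1{\pi(\star)}\le2,\qquad z,z'\in V.\tag{4.2}$$

Now fix $s$ and let $\eta\to0$. The chain leaves $\star$ with probability $O(\eta)$, so $\widehat{K^s}(\star,\star)=1+O(\eta)$ and $\widehat{K^s}(z,\star)=1-H^s\mathbf 1(z)+O(\eta)$. Every normalized generator satisfies $\phi(1+O(\eta))=o(\eta)$, and $\phi(1-v)\le v\phi(0)$ for $v\in[0,1]$. Hence the pairs containing $\star$ contribute to $\mathcal D_\phi(K^s)$ at most
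$$\eta\bigl(2\phi(0)[H^s]_1+o(1)\bigr).\tag{4.3}$$

**Proposition 4.1** (Choice of masses). *Let $p\in[1,\infty]\setminus\{2\}$ and $t\ge3$. Put $\delta:=|1-2/p|$ and $\xi:=1-2\delta/t$, and suppose that $\xi^j>1-\delta$. For $0<\epsilon<1$, take*
$$m_i:=\epsilon^{1-\xi^i}\quad\text{if }p<2,\qquad\qquad m_i:=\epsilon^{\xi^{j-i}}\quad\text{if }p>2.$$
*Then $[\widetilde R^{2j}]_p/[R^t]_p\to\infty$ as $\epsilon\to0$. For $p=\infty$ we also have $[R^t]_\infty\le2^{-t}$.*

*Proof.* The number $[H]_p$ is the unweighted $\ell^p$ norm of the entries $(\mu(z)\mu(z'))^{1/p}H(z,z')/\mu(z')$. For $H=R^t$, exactly $2j$ of these are nonzero. Each has $z,z'\in\{x_i,y_i\}$ for some $i$, and equals
$$2^{-t}(m_i/m_{i-1})^{t/2}\bigl(\mu(z)\mu(z')\bigr)^{1/p-1/2}.$$

If $p<2$, this is at most $2^{-t}(m_i/m_{i-1})^{t/2}m_{i-1}^{\delta}=2^{-t}\epsilon^\delta$. By (4.1) with $z=y_1$, we have $[\widetilde R^{2j}]_p\ge16^{-j}\epsilon^{1-\xi^j}$.

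If $p>2$, it is at most $2^{-t}(m_i/m_{i-1})^{t/2}m_i^{-\delta}=2^{-t}$. By (4.1) with $z=x_j$, we have $[\widetilde R^{2j}]_p\ge16^{-j}\epsilon^{1-\delta-\xi^j}$.

In both cases the ratio is at least a constant times $\epsilon^{1-\delta-\xi^j}$, which tends to infinity. $\square$

### 4.2 The time factor for power generators

**Theorem 4.2.** *Let $p\in(1,\infty)\setminus\{2\}$ and $0<c<\ell_p$. There are positive integers $t$ and $T\ge ct$ for which $\mathcal D_p((GPG)^T)/\mathcal D_p(P^t)$ is unbounded over reversible ergodic chains and their partitions.*

*Proof.* Let $j:=\lceil ct/2\rceil$ and $T:=2j$. As $t\to\infty$, we have $(1-2\delta/t)^j\to e^{-c\delta}>1-\delta$. Fix $t$ so large that Proposition 4.1 applies. For fixed masses, (4.2) and (4.3) give
$$\eta^{p-2}\mathcal D_p(K^s)\to[H^s]_p^p\qquad(\eta\to0).$$
The ratio of the divergences thus tends to $[\widetilde R^{2j}]_p^p/[R^t]_p^p$, which can be made arbitrarily large. $\square$

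For $p>2$, formula (1.2) gives $c_p-\ell_p=1-\delta^{-1}\log(1+\delta)\in(0,1-\log2)$.

### 4.3 The uniform mixing time

Let $t_\infty(K):=\min\{s\ge1:|K^s-\Pi|_\infty\le1/4\}$. Define $\mathcal R(\Lambda)$ as the supremum of $t_\infty(GPG)/t_\infty(P)$ over all reversible ergodic chains with $\min\pi\ge e^{-\Lambda}$ and all partitions.

**Theorem 4.3.** *As $\Lambda\to\infty$, we have $\mathcal R(\Lambda)=(1+o(1))\log\Lambda$.*

*Proof.* For the upper bound, let $t:=t_\infty(P)$, $Q:=GPG$ and $p:=\Lambda>2$. Let $T$ be the least even integer with $T\ge c_pt$. By Corollary 3.2,
$$|Q^T|_\infty\le(\min\pi)^{-2/p}|Q^T|_p\le e^2|P^t|_p\le\tfrac54e^2<10.$$
Hence the functions $f_x:=\widehat{Q^{T/2}}(x,\cdot)$ satisfy $\pi(f_x^2)=\widehat{Q^T}(x,x)<10$. Also,
$$\|Q-\Pi\|_\infty^t\le\|P^t-\Pi\|_\infty\le|P^t-\Pi|_2\le\tfrac14.$$
It follows that
$$\bigl|\widehat{Q^{T+3t}}(x,y)-1\bigr|=\bigl|\langle f_x,(Q-\Pi)^{3t}f_y\rangle_\pi\bigr|\le\tfrac{10}{64}<\tfrac14.$$
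Thus $\mathcal R(\Lambda)\le c_\Lambda+5=\log\Lambda+O(1)$.

For the lower bound, fix an even $t\ge4$. Use the masses of Proposition 4.1 for $p=\infty$, with $\epsilon$ chosen so that $m_0=32^{-j}$, and take $\eta=1$. Then $\mu(V)\le1/16$, and (4.2) gives $\widehat{P^t}\le1/16+16/15<5/4$. The matrix $P^t-\Pi$ is positive semidefinite, so its density attains its largest absolute value on the diagonal, where it is nonnegative. Therefore $t_\infty(P)\le t$.

By (4.1), $\widehat{Q^{2j}}(x_j,x_j)\ge2^j$. Together with (2.1), this gives $t_\infty(Q)>2j$. Finally, $\log(1/\min\pi)=j\xi^{-j}\log32$ with $\xi=1-2/t$. The largest $j$ for which this is at most $\Lambda$ satisfies $j\sim\log\Lambda/\log(1/\xi)$. Hence
$$\liminf_{\Lambda\to\infty}\frac{\mathcal R(\Lambda)}{\log\Lambda}\ge\frac2{t\log(1/\xi)},$$
and the right-hand side tends to $1$ as $t\to\infty$. $\square$

## 5 Classification of the generators

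A general divergence is not multiplicative under tensor products, so the proof of Theorem 3.1 does not apply to it. We compare the tails of the densities directly, and then sum over levels as in the Marcinkiewicz interpolation theorem.

### 5.1 A comparison of tails

The next proof uses weights that evolve with the chain, as in the work of Saloff-Coste and Zúñiga [12] on inhomogeneous chains.

**Proposition 5.1** (Tail comparison). *For each integer $r\ge2$ there is $C_r\ge1$ with the following property. Let $P\in\mathcal S(\pi)$ be reversible, let $t\ge1$ and $T\ge C_rt$, and let $W:=L_0PL_1\cdots PL_T$ with $L_i\in\mathcal S(\pi)$. Put $k:=\widehat{P^{2t}}$. Then, for every $\lambda>0$,*
$$\iint(\widehat W-C_r\lambda)_+\le C_r\Theta,\qquad\text{where}\quad \Theta:=\iint k\min\bigl\{(k/\lambda)^r,(k/\lambda)^{1/r}\bigr\}.$$

*Proof.* Define
$$w(x):=\sum_y\pi(y)\,k\,(k/\lambda)^{1/r}\mathbf 1_{\{k>\lambda\}},\qquad d(x):=\sum_y\pi(y)\,k\,(k/\lambda)\mathbf 1_{\{k\le\lambda\}},$$
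where $k=k(x,y)$. Jensen's inequality for the rows of $P^{2t}$ gives $\pi(w)+\pi(d^r)\le\Theta$. Set
$$\chi:=(1+w)^{-1/2},\qquad\widetilde P:=\chi^{1/t}P,\qquad m:=2r+2,\qquad n:=2mt,\qquad S:=rmt.$$
The matrix $\widetilde P$ describes $P$ with killing at the states where $w$ is large.

*Step 1: a weighted Schatten bound.* We show that there is $b=b(r)$ such that, for every function $f\ge0$,
$$\|f^{1/n}\widetilde P\|_n^n\le b\lambda\,\pi\bigl(f(d+w)\bigr).\tag{5.1}$$
Replacing $P$ by $(P^2)^{1/2}$ does not change the left-hand side. Hence (2.2), with $s=t$, bounds it by $\|f^{1/(2m)}\chi P^{2t}\chi f^{1/(2m)}\|_m^m$.

Let $k_0:=k\mathbf 1_{\{k\le\lambda\}}$, and let $k_j:=k\mathbf 1_{\{2^{j-1}\lambda<k\le2^j\lambda\}}$ for $j\ge1$. Then $\chi P^{2t}\chi=\sum_{j\ge0}B_j$, where $B_j$ is the self-adjoint matrix with density $\chi(x)k_j(x,y)\chi(y)$. Applying $2|uv|\le u^2+v^2$ in its quadratic form gives
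$$\|B_j\|_\infty\le\max_x\chi(x)^2\sum_y\pi(y)k_j(x,y)\le2^{-(j-1)/r}.$$
Here the inner sum is at most $1$ for $j=0$, and at most $2^{-(j-1)/r}w(x)$ for $j\ge1$. The definitions of $d$ and $w$ also give
$$\operatorname{Tr}(fB_j^2)\le\iint f(x)k_j(x,y)^2\le2^j\lambda\,\pi\bigl(f(d+w)\bigr).$$
Put $Y_j:=(B_j^2)^{1/2}$, so that $B_j=Y_j^{1/2}U_jY_j^{1/2}$ with $U_j$ unitary. Hölder's inequality and (2.2), with $s=m$, give
$$\begin{aligned}\|f^{1/(2m)}B_jf^{1/(2m)}\|_m^m&\le\|f^{1/(2m)}Y_j^{1/2}\|_{2m}^{2m}\le\operatorname{Tr}(fY_j^m)\\&\le\|B_j\|_\infty^{2r}\operatorname{Tr}(fB_j^2)\le2^{2-j}\lambda\,\pi\bigl(f(d+w)\bigr).\end{aligned}$$
The triangle inequality proves (5.1) with $b:=\bigl(\sum_{j\ge0}2^{(2-j)/m}\bigr)^m$.

*Step 2: most rows of the killed product are small.* Let
$$F:=L_0\widetilde PL_1\widetilde P\cdots L_{S-1}\widetilde P,\qquad A:=\Bigl\{x:\sum_y\pi(y)\widehat F(x,y)^2>2b\lambda\Bigr\}.$$
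We show that $\pi(A)\le\Theta$.

First note that if $0\le\widetilde K\le K\in\mathcal S(\pi)$, $u>0$, $v:=K^*u$ and $0\le s\le1$, then
$$\|u^{s/2}\widetilde Kv^{-s/2}\|_\infty\le1.\tag{5.2}$$
Indeed, two applications of Jensen's inequality give, for every function $h$,
$$\pi\bigl(u^s(\widetilde Kh)^2\bigr)\le\pi\bigl(h^2K^*(u^s)\bigr)\le\pi(h^2v^s).$$

For $0<\eta<1$, define $v_0:=\max\{\mathbf 1_A,\eta\}$, and then $u_i:=L_{i-1}^*v_{i-1}$ and $v_i:=Pu_i$. These functions take values in $(0,1]$ and have mean at most $\pi(A)+\eta$. Put $\beta:=1-1/r$ and $\beta_i:=\beta(1-i/S)$. Since $\beta_S=0$,
$$v_0^{\beta/2}F=\prod_{i=1}^S\Bigl(v_{i-1}^{\beta_{i-1}/2}L_{i-1}u_i^{-\beta_{i-1}/2}\Bigr)Z_i,\qquad Z_i:=u_i^{\beta_{i-1}/2}\widetilde Pv_i^{-\beta_i/2}.$$
The factors in parentheses are contractions by (5.2). To bound $Z_i$, apply (2.3) with Schatten exponent $n$, with $\theta=1/r$, and with
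$$f_0=u_i^{(1-i/S)/2},\qquad g_0=v_i^{-(1-i/S)/2},\qquad f_1=u_i^{\beta/n},\qquad g_1=1.$$
Using $rn=2S$, (5.2), (5.1), and Young's inequality $u_i^\beta d\le u_i+d^r$, we obtain
$$\|Z_i\|_{2S}^{2S}\le\|u_i^{\beta/n}\widetilde P\|_n^n\le b\lambda\,\pi\bigl(u_i^\beta(d+w)\bigr)\le b\lambda\bigl(\pi(A)+\eta+\Theta\bigr).$$
Hölder's inequality now gives
$$2b\lambda\,\pi(A)\le\|v_0^{\beta/2}F\|_2^2\le\prod_{i=1}^S\|Z_i\|_{2S}^2\le b\lambda\bigl(\pi(A)+\eta+\Theta\bigr).$$
Letting $\eta\to0$ proves $\pi(A)\le\Theta$.

*Step 3: joining two halves.* Suppose that $T=2S$. Step 2 also applies to $F':=L_{2S}^*\widetilde P\cdots L_{S+1}^*\widetilde P$, and gives a set $A'$ with $\pi(A')\le\Theta$. Put
$$W_0:=\mathbf 1_{A^c}\,F\,L_S\,(F')^*\,\mathbf 1_{(A')^c}.$$
Then $0\le W_0\le W$. For $x\notin A$ and $y\notin A'$, the Cauchy–Schwarz inequality gives
$$\widehat{W_0}(x,y)=\bigl\langle\widehat F(x,\cdot),L_S\widehat{F'}(y,\cdot)\bigr\rangle_\pi\le2b\lambda.$$
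The matrix $W_0$ is obtained from the product $W$ by inserting two indicators and $2S$ factors $\chi^{1/t}$. Moreover, $1-\chi^{1/t}\le w/(2t)$. A union bound along the stationary chain therefore gives
$$\iint(\widehat W-2b\lambda)_+\le|W-W_0|_1\le2\Theta+\frac St\,\pi(w)\le(2+rm)\Theta.$$
By (2.1), the resulting bound persists for $T\ge2S$. We may take $C_r:=\max\{2b,2rm\}$. $\square$

### 5.2 The classification theorem

We assume that, for some $c_0>0$ and some integer $q\ge4$,
$$c_0|u-1|^q\le\phi(u)\le c_0^{-1}(u-1)^2,\qquad 0\le u\le2.\tag{5.3}$$
Every normalized generator that is real analytic and not affine near $1$ satisfies (5.3). This covers the normalized forms of $u\log u$, $u^p$ with $p>1$, $-u^p$ with $0<p<1$, $(\sqrt u-1)^2$ and $(u-1)^4$.

**Theorem 5.2.** *For a normalized admissible generator satisfying (5.3), the following are equivalent.*

1. *There is a constant $C=C(\phi)$ such that $\mathcal D_\phi((GPG)^T)\le C\,\mathcal D_\phi(P^t)$ for all finite reversible chains $P$, all partitions, and all positive integers $T\ge Ct$.*
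2. $\displaystyle1<\liminf_{u\to\infty}\frac{u\phi'(u)}{\phi(u)}\le\limsup_{u\to\infty}\frac{u\phi'(u)}{\phi(u)}<\infty.$

*If (2) holds, the inequality in (1) remains true with $(GPG)^T$ replaced by $L_0PL_1\cdots PL_T$, for arbitrary $L_i\in\mathcal S(\pi)$. If (2) fails, then for every $T$ the ratio $\mathcal D_\phi((GPG)^T)/\mathcal D_\phi(P^3)$ is unbounded over reversible ergodic chains and their partitions.*

*Proof.* Convexity and $\phi(1)=0$ give $u\phi'(u)/\phi(u)\ge u/(u-1)>1$ for $u>1$. In particular, $\phi(u)/u$ is increasing on $[2,\infty)$.

*Sufficiency.* Assume (2). By continuity there are $1<p_1<2<p_2$ with $p_1\le u\phi'(u)/\phi(u)\le p_2$ on $[2,\infty)$. Hence
$$(v/u)^{p_1}\le\phi(v)/\phi(u)\le(v/u)^{p_2},\qquad 2\le u\le v.\tag{5.4}$$
Fix $p\in(1,p_1)$ and put $\kappa:=(p_1-p)/4$. Choose an integer $r\ge2$ with $1+1/r<p_1$ and $(r+1-p_2)\kappa\ge p_2$. The constants implicit in $\lesssim$ below depend only on $\phi$.

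Let $W:=L_0PL_1\cdots PL_T$ with $T\ge\max\{C_r,qc_p\}\,t$, and let $D:=\mathcal D_\phi(P^t)$. If $D=0$, then $P^t=\Pi$, and reversibility gives $P=W=\Pi$. Otherwise, put
$$\Lambda:=2\max\{1,D^{-\kappa/p_2}\}.$$
We split $\iint\phi(\widehat W)$ at the level $2C_r\Lambda$.

For the upper part, let $\lambda_j:=2^j\Lambda$ for $j\ge0$. If $2C_r\lambda_j<v\le4C_r\lambda_j$, then (5.4) gives $\phi(v)\lesssim\phi(\lambda_j)(v-C_r\lambda_j)/\lambda_j$. With $k:=\widehat{P^{2t}}$, Proposition 5.1 yields
$$\iint\phi(\widehat W)\mathbf 1_{\{\widehat W>2C_r\Lambda\}}\lesssim\iint\sum_{j\ge0}\phi(\lambda_j)\min\bigl\{(k/\lambda_j)^{r+1},(k/\lambda_j)^{1+1/r}\bigr\}.$$
Where $k\ge2$, (5.4) bounds the $j$-th term by $\phi(k)(\lambda_j/k)^{p_1-1-1/r}$ if $\lambda_j\le k$, and by $\phi(k)(k/\lambda_j)^{r+1-p_2}$ otherwise. Both series are geometric, so the sum is $\lesssim\phi(k)$. Where $k<2$, the sum is $\lesssim\Lambda^{p_2-r-1}\le D$, by the choice of $r$. Since $\iint\phi(k)\le D$ by (2.1), the upper part is $\lesssim D$.

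For the lower part, we may assume $D<1/16$, since otherwise $\Lambda\lesssim1$ and this part is $\lesssim1\lesssim D$. By (5.3) and (5.4), $\phi\lesssim\Lambda^{p_2}\phi_p$ on $[0,2C_r\Lambda]$. Theorem 3.1 therefore bounds the lower part by a constant times
$$D^{-\kappa}\,\mathcal D_p(W)\le D^{-\kappa}\,\mathcal D_p(P^{qt}).$$
It remains to prove that $\mathcal D_p(P^{qt})\lesssim D^{1+\kappa}$.

Write $E:=P^t-\Pi=E_0+E_1$, where $E_0$ keeps the entries with $\widehat{P^t}\le D^{-1/4}$. By (5.3) and Hölder's inequality, the entries with $\widehat{P^t}\le2$ contribute $\lesssim D^{2/q}$ to $|E_0|_2^2$. The other entries of $E_0$ lie in a set of $\pi\otimes\pi$-mass at most $D/\phi(2)$, so they contribute $\lesssim D^{1/2}$. On the support of $E_1$, (5.4) gives $(\widehat{P^t})^p\lesssim D^\kappa\phi(\widehat{P^t})$. Thus
$$|E_0^q|_2^2\le|E_0|_2^{2q}\lesssim D^2,\qquad |E_1|_p^p\lesssim D^{1+\kappa}.$$
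Now
$$P^{qt}-\Pi=E^q=E_0^q+E',\qquad E':=\sum_{i=0}^{q-1}E_0^iE_1E^{q-1-i}.$$
The entries of $E_0$ and $E$ are bounded in absolute value by those of $P^t+\Pi$, which is twice an element of $\mathcal S(\pi)$. So (2.1) gives $|E'|_p\le q2^{q-1}|E_1|_p$. Finally, whenever $v+v'\ge-1$,
$$\phi_p(1+v+v')\lesssim\min\{|v+v'|^2,|v+v'|^p\}\le4\bigl(v^2+|v'|^p\bigr).$$
Hence $\mathcal D_p(P^{qt})\lesssim|E_0^q|_2^2+|E'|_p^p\lesssim D^{1+\kappa}$, as required.

*Necessity.* Suppose that (2) fails. Use the construction of Section 4.1 with $t=3$ and $2j\ge T$. By (2.1), it suffices to make $\mathcal D_\phi(Q^{2j})/\mathcal D_\phi(P^3)$ arbitrarily large. For $p\in\{1,\infty\}$ we have $\delta=1$, so Proposition 4.1 applies to every $j$.

Suppose first that $u_n\phi'(u_n)/\phi(u_n)\to1$ along some sequence $u_n\to\infty$. Put $\omega_n:=\phi(u_n)/u_n\ge\phi(2)/2$. The tangent at $u_n$ and the chord over $[0,u_n]$ give, uniformly for $v\in[0,1]$,
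$$\phi(u_n)\bigl(v-o(1)\bigr)\le\phi(vu_n)\le\phi(0)+v\phi(u_n).$$
Fix the masses. Let $\eta:=B/u_n$, where $B$ is a constant larger than both $[R^3]_\infty$ and $[\widetilde R^{2j}]_\infty$. By (4.2), the densities of $P^3$ and $Q^{2j}$ lie in $[0,u_n]$ for large $n$. From (4.2) and (4.3),
$$\mathcal D_\phi(Q^{2j})\ge\eta\omega_n\bigl([\widetilde R^{2j}]_1-o(1)\bigr),\qquad\mathcal D_\phi(P^3)\le\eta\omega_n\Bigl(\Bigl(1+\frac{4\phi(0)}{\phi(2)}\Bigr)[R^3]_1+o(1)\Bigr).\tag{5.5}$$
Proposition 4.1 with $p=1$ shows that the ratio is unbounded.

Suppose next that $u_n\phi'(u_n)/\phi(u_n)\to\infty$ along some sequence $u_n\to\infty$. Convexity gives $\phi(2u_n)/\phi(u_n)\to\infty$. By Proposition 4.1 with $p=\infty$, we can fix masses with $[\widetilde R^{2j}]_\infty\ge4[R^3]_\infty$. Let $\eta:=2[R^3]_\infty/u_n$. For large $n$, (4.2) shows that $\widehat{P^3}\le u_n$ on $V\times V$, while $\widehat{Q^{2j}}\ge2u_n$ at some point of $V\times V$. The contribution (4.3) is $O(\eta)=O(\eta^2\phi(u_n))$, because $\phi(u_n)/u_n$ is bounded below. Thus $\mathcal D_\phi(P^3)=O(\eta^2\phi(u_n))$, whereas $\mathcal D_\phi(Q^{2j})\ge\eta^2m_j^2\phi(2u_n)$. The ratio tends to infinity. $\square$

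For relative entropy, the failure can be seen at any fixed tolerance. Write $\mathcal D_{\rm KL}$ for the divergence generated by $u\log u-u+1$.

**Corollary 5.3** (Relative entropy). *For every $\varepsilon\in(0,1)$ and every positive integer $T$, there are a reversible ergodic chain $P$ and a partition such that*
$$\mathcal D_{\rm KL}(P^3)\le\varepsilon\qquad\text{and}\qquad\mathcal D_{\rm KL}\bigl((GPG)^T\bigr)\ge1/\varepsilon.$$

*Proof.* For this generator, $u\phi'(u)/\phi(u)\to1$, and $\eta\omega_n\to0$ in (5.5). Hence there is an example with
$$0<D:=\mathcal D_{\rm KL}(P^3)\le\varepsilon,\qquad\mathcal D_{\rm KL}\bigl((GPG)^T\bigr)\ge2D/\varepsilon^2.$$
Let $s:=\lfloor\varepsilon/D\rfloor$, so that $\varepsilon/2\le sD\le\varepsilon$. Replace $P$ by $P^{\otimes s}$ and the partition by the product partition, whose Gibbs kernel is $G^{\otimes s}$. Both divergences are multiplied by $s$, which proves the claim. $\square$
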